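# The Cost of Nondecreasing Sample Numbers in Fixed-Dimensional Sample-Path Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The variable-number sample-path scheme of Deng and Ferris works on one sequence of random numbers and never reduces the number of replications. We ask how much any scheme of this kind can save. The sample functions have bounded gradients and Hessians, the initial optimality gap is bounded, and a point with gradient norm at most $\varepsilon$ must be found with probability $2/3$. For two variables and a fixed positive noise level, we prove that the optimal worst-case number of simulation runs with nondecreasing sample numbers is $\varepsilon^{-5/2}$, up to logarithmic factors. It lies strictly between the order $\varepsilon^{-3}$ for a fixed sample number and the order $\varepsilon^{-2}$ for sample numbers that may decrease. We also determine how the three planar bounds depend on the noise level. In each fixed dimension $n\ge12$, a nondecreasing scheme can save a factor of at most $\varepsilon^{-32/n}$ over a fixed sample number, again up to logarithms.

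**Keywords** sample-path method, variable sample size, derivative-free optimization, lower complexity bounds

## 1 Introduction

When an objective function is evaluated by simulation, an optimizer must decide where to simulate and how many replications to make. We study the second decision for the problem

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x,\xi)],\tag{1.1}$$

where one simulation run returns one value $F(x,\xi)$. The *sample-path method* [17] draws independent copies $\xi_1,\xi_2,\dots$ of $\xi$ and evaluates every point on the same first $N$ of them.

Deng and Ferris [6] replace $N$ by a sequence $N_1\le N_2\le\cdots$, chosen by a Bayesian test inside a derivative-free trust region method. They analyze the convergence of this *variable-number sample-path* (VNSP) scheme and report large savings over fixed sample numbers in dimensions two and ten. They impose monotonicity for the sake of convergence, and they give no bound on the work. Two questions remain. How large can the savings be, if both the test and the optimizer may be replaced? What does monotonicity cost?

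We answer both questions in the plane. We use the smoothness and moment conditions of [6], with normalized constants and a bounded initial gap (Assumptions 1–3 below). Let $\sigma$ bound the noise in differences $F(x,\xi)-F(y,\xi)$, and put

$$S=1+\min(\sigma,1)\,\varepsilon^{-2}.\tag{1.2}$$

Table 1 gives the optimal worst-case number of runs for finding $x$ with $\|\nabla f(x)\|\le\varepsilon$, with probability $2/3$. The lower bounds allow arbitrary adaptive and randomized choices of points and sample numbers, subject to the restriction in the first column.

**Table 1** Optimal work for $n=2$, up to logarithmic factors (Theorems 1 and 2)

| Sample numbers | Any $\sigma\in[0,\infty]$ | $\sigma\ge1$ |
|---|---|---|
| fixed | $S\,\varepsilon^{-1}$ | $\varepsilon^{-3}$ |
| nondecreasing | $S^{5/4}+\varepsilon^{-1}$ | $\varepsilon^{-5/2}$ |
| free to decrease | $S+\varepsilon^{-1}$ | $\varepsilon^{-2}$ |

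The middle row is our main result. The other two rows are benchmarks whose upper bounds combine known techniques. In higher dimensions, for $\sigma\ge1$ and fixed $n\ge12$, we prove that nondecreasing schemes need $\varepsilon^{-4+32/n}$ runs, whereas $\varepsilon^{-4}$ suffice with a fixed number, up to logarithms (Theorem 3).

The exponent $5/2$ comes from an example with about $\varepsilon^{-2}$ cells. Each cell contains a narrow random valley whose end takes about $\varepsilon^{-1/2}$ points to find. A single replication shows the valleys clearly. However, only one valley ends in a stationary point, and identifying it takes about $\varepsilon^{-2}$ replications. A method that may reduce $N$ identifies the cell and then explores it with $N=1$. A nondecreasing method at sample number $N$ faces about $\varepsilon^{-2}/N$ plausible cells and pays $N$ runs per point. Each useful point therefore costs about $\varepsilon^{-2}$ runs, whatever $N$ is.

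Earlier work treats the sample number in several ways. Homem-de-Mello [12] gives growth conditions for consistency, and Pasupathy et al. [16] relate sampling rates to the asymptotic efficiency of a given recursion. Bastin et al. [4] and Krejić and Krklec [13] design methods in which the sample number may decrease. Ha et al. [8] prove an almost sure work bound of order $\varepsilon^{-4}$, up to slowly varying factors, for a derivative-free trust region method with common random numbers that are renewed at each iteration; see also [7]. The lower bounds of Arjevani et al. [3] for stochastic gradients, and of Amir et al. [2] for full-batch convex optimization, require the dimension to grow with $1/\varepsilon$. Without noise, the planar complexity is $\varepsilon^{-1}$ [11], and Ou et al. [15] settle many cases in higher fixed dimensions. We know of no earlier result that determines the cost of monotone sampling for smooth nonconvex problems in a fixed dimension.

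Several of our tools are borrowed. The core algorithm is the parallel trap of Bubeck and Mikulincer [5], in the form due to Hollender and Zampetakis [11], adapted to inexact values. The multilevel estimates follow Heinrich [10]. Hidden valleys go back to Vavasis [18] and were combined with unpredictable paths in [5]. Our random curve follows the idea of Häggström and Mossel [9], and its analysis uses the resampling idea of Aaronson [1], which also appears in [15]. The new ingredients are valleys that a statistically hidden tilt switches on or off, the counting argument for nondecreasing sample numbers, and the schedules that match it.

Section 2 defines the model and proves the planar upper bounds. Section 3 proves the matching lower bounds, and Section 4 treats higher dimensions.

## 2 A Trapping Algorithm on One Sample Path

We consider problems (1.1) that satisfy the following conditions.

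**Assumption 1** *For every $\xi$, the function $F(\cdot,\xi)$ is twice continuously differentiable and bounded below, with $\|\nabla F\|\le1$ and $\|\nabla^2F\|\le1$ on $\mathbb R^n$.*

**Assumption 2** *$F(0,\xi)$ is integrable and $f(0)-\inf f\le1$.*

**Assumption 3** *For all $x,y$, the fourth central moment of $F(x,\xi)-F(y,\xi)$ is at most $\sigma^4$.*

These are quantitative versions of Assumptions 1, 2 and 6 of [6]. We allow $\sigma=\infty$, in which case Assumption 3 is void. The function $f$ inherits the derivative bounds of $F$.

A *method* knows $\varepsilon$ and $\sigma$ and may use a random seed. At its $k$th call it chooses a point $y_k$ and an integer $N_k\ge1$, measurably in terms of the seed and past observations. It then observes $F(y_k,\xi_i)$ for $i=1,\dots,N_k$. Its *work* is the number of distinct pairs $(y_k,i)$ observed, so stored replications are free. It finally returns a point, which need not have been called.

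A method is *fixed-number* if all $N_k$ equal one constant chosen in advance, *nondecreasing* if $N_1\le N_2\le\cdots$, and *free* if no restriction is imposed. The algorithm of [6] is nondecreasing: adding replications at its interpolation points amounts to calling those points again.

For these three classes, let $W_{\rm fix}$, $W_{\rm inc}$ and $W_{\rm free}$ be the least $W$ for which some method in the class has the following property. On every problem satisfying Assumptions 1–3, its work never exceeds $W$, and with probability at least $2/3$ it returns an *$\varepsilon$-stationary point*, meaning $\|\nabla f(x)\|\le\varepsilon$.

Throughout, $\varepsilon$ is sufficiently small and $\lambda=\log(1/\varepsilon)$. The symbols $\tilde O,\tilde\Omega$ hide powers of $\lambda$. All constants, including the generic $c,C>0$, depend at most on $n$. Powers of two may have negative exponents. We take $n=2$ until Section 4, although Section 2.1 holds for every $n$.

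### 2.1 Properties of the estimators

Put $\rho=\min(\sigma,1)^{1/2}$.

**Lemma 1** *The standard deviation of $F(y,\xi)-F(x,\xi)$ is at most $\min(\sigma,2\rho\|y-x\|)$. If $\|z\|=s$, the standard deviation of the second difference*

$$F(y,\xi)-\tfrac12\big(F(y-z,\xi)+F(y+z,\xi)\big)\tag{2.1}$$

*is at most $\min(s^2,2\rho s)$.*

*Proof* The bound $\sigma$ follows from Assumption 3. Let $y=x+su$ with $\|u\|=1$ and $s>0$. If $\sigma\ge1$, the bound $2\rho s$ follows from $\|\nabla F\|\le1$. If $\sigma<1$ and $s\ge\rho$, it follows from $\sigma=\rho^2$. If $\sigma<1$ and $s<\rho$, linear interpolation gives

$$\Big|F(y,\xi)-F(x,\xi)-\frac s\rho\big(F(x+\rho u,\xi)-F(x,\xi)\big)\Big|\le\frac{s\rho}2,$$

so the standard deviation is at most $s\sigma/\rho+s\rho/2\le2\rho s$. Finally, (2.1) is an average of two first differences, and its absolute value is at most $s^2/2$. $\square$

We estimate expectations by the median of means [14].

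**Lemma 2** *Let $Z(\xi)$ have standard deviation at most $v$. Let $t>0$, let $q$ be odd, and put $b=\max(1,\lceil4v^2/t^2\rceil)$. Split $Z(\xi_1),\dots,Z(\xi_{qb})$ into $q$ blocks of length $b$. The median of the block means is within $t$ of $\mathbb EZ$ with probability at least $1-e^{-q/8}$.*

*Proof* By Chebyshev's inequality, each block mean has error greater than $t$ with probability at most $1/4$. Apply Hoeffding's inequality to the number of such blocks. $\square$

The points chosen by a method depend on the sample path, so Lemma 2 does not apply to them directly. However, every estimator that our methods can request belongs to a list of length $\varepsilon^{-O(1)}$ that is fixed before sampling. With $q=O(\lambda)$, all estimators on the list meet their tolerances simultaneously with probability at least $2/3$. An estimator then needs

$$N=\tilde O(1+v^2/t^2)\tag{2.2}$$

replications at each point that it involves. Any additional replications are ignored.

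### 2.2 The core algorithm

Let $R$ be the power of two in $[4/\varepsilon,8/\varepsilon)$, and let $J=2\lceil\log_{8/5}(16R/\varepsilon)\rceil$.

**Algorithm 1** *Start with $B=[-R,R]^2$, $x=0$ and $a=\varepsilon/2$. While the longer side of the rectangle $B$ has length $\ell>\varepsilon/8$, repeat the following steps. Then return $x$.*

1. *Let $r$ be the power of two with $8r\le\ell<16r$. Put $\tau=\varepsilon r/(32J)$, and let $h$ be the largest power of two not exceeding $\min(\sqrt\tau,\tau/\varepsilon)$.*
2. *Take two adjacent lines of the grid $r\mathbb Z^2$, perpendicular to the longer side, with the center of $B$ in the closed strip between them. Let $E_1,E_2$ be their intersections with $B$, and put $Y=(E_1\cup E_2)\cap h\mathbb Z^2$.*
3. *For $y\in Y\setminus\{x\}$, estimate $f(y)-f(x)$ with tolerance $\tau$, and let $U(y)$ be the estimate plus $\tau$. Put $U(x)=0$.*
4. *Let $x^+$ minimize $U(y)+a\|y-x\|$ over $Y\cup\{x\}$.*
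5. *Cut $B$ along a segment $E_i$ at distance at least $r/2$ from $x^+$, and keep the closed part containing $x^+$. Replace $x$ by $x^+$ and $a$ by $a+\varepsilon/(4J)$.*

The following facts hold whatever the estimates are. A cut leaves at most $\ell/2+r\le5\ell/8$ of the longer side, so there are at most $J$ iterations and $a\le3\varepsilon/4$. The value $r$ never increases, so the corners of $B$ lie in $r\mathbb Z^2$. Since $\varepsilon/128<r\le R/4$,

$$|Y|=O(r/h)=\tilde O\big(\sqrt{r/\varepsilon}\big).\tag{2.3}$$

All points used lie in one grid with $\varepsilon^{-O(1)}$ elements, as Section 2.1 requires.

**Lemma 3** *If all estimates meet their tolerances, Algorithm 1 returns an $\varepsilon$-stationary point.*

*Proof* We show that every iteration preserves

$$f(y)>f(x)-a\|y-x\|\qquad\text{for all }y\in\partial B.\tag{2.4}$$

Initially this follows from Assumption 2 and $aR\ge2$.

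We have $0\le U(y)-(f(y)-f(x))\le2\tau$ on $Y\cup\{x\}$. Comparing $x^+$ with $x$ in Step 4 gives $f(x^+)+a\|x^+-x\|\le f(x)$. By the triangle inequality, (2.4) remains true on the old boundary with $x^+$ in place of $x$. Comparing $x^+$ with $y'\in Y$ gives

$$f(y')\ge f(x^+)-a\|y'-x^+\|-2\tau.$$

A point $y$ of the cut lies between two adjacent points of $Y$, and $f(y)$ is at least the smaller of their values minus $h^2/8$. Since $ah\le\tau$ and $h^2\le\tau$,

$$f(y)>f(x^+)-a\|y-x^+\|-4\tau\ge f(x^+)-\Big(a+\frac\varepsilon{4J}\Big)\|y-x^+\|.$$

The last step uses $\|y-x^+\|\ge r/2$. Thus (2.4) is preserved.

At termination, let $y^*$ minimize $f(y)+a\|y-x\|$ over $B$. By (2.4) it is an interior point, so $\|\nabla f(y^*)\|\le a\le3\varepsilon/4$. Since $\|x-y^*\|\le\varepsilon/4$, the result follows. $\square$

### 2.3 Choosing the sample numbers

For upper bounds we may assume $\sigma\ge\varepsilon^2$. Indeed, raising $\sigma$ to this value enlarges the problem class and at most doubles $S$. Then $S$ has order $\rho^2/\varepsilon^2$. We describe two implementations of Step 3.

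The *direct* implementation applies Lemma 2 to each $F(y,\xi)-F(x,\xi)$. As $\|y-x\|\le23r$, Lemma 1 permits a sample number

$$N(r)=\tilde O\Big(1+\frac{\min(\sigma^2,\rho^2r^2)}{\varepsilon^2r^2}\Big)\tag{2.5}$$

that is a nonincreasing function of $r$.

The *multilevel* implementation uses the tolerance $\tau/(1+\log_2(r/h))$ for every estimator. It first estimates $f(y)-f(x)$ at the $O(1)$ points of $Y\cap r\mathbb Z^2$, with $\tilde O(S)$ replications. It then treats the levels $s=r/2,r/4,\dots,h$. Each new point $y\in Y\cap s\mathbb Z^2$ is the midpoint of two points $y\pm z$, $\|z\|=s$, already treated on the same segment. Its estimate is the average of their estimates plus an estimate of the mean of (2.1). The accumulated error is at most $\tau$. Level $s$ has $O(r/s)$ second differences, each with sample number

$$N(r,s)=\tilde O\Big(1+\frac{\min(s^4,\rho^2s^2)}{\varepsilon^2r^2}\Big).\tag{2.6}$$

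These second differences do not depend on $x$, so they can be computed in advance.

**Theorem 1** *Let $n=2$ and let Assumptions 1–3 hold. Uniformly in $\sigma\in[0,\infty]$,*

$$W_{\rm fix}=\tilde O(S\varepsilon^{-1}),\qquad W_{\rm inc}=\tilde O(S^{5/4}+\varepsilon^{-1}),\qquad W_{\rm free}=\tilde O(S+\varepsilon^{-1}).$$

*Proof* Lemmas 2 and 3 give the success probability, so it remains to count runs. There are $J=O(\lambda)$ iterations.

*Fixed numbers.* Use the direct implementation, always with the largest number (2.5), which is $\tilde O(S)$. By (2.3), $\tilde O(1/\varepsilon)$ points are called.

*Free numbers.* Use the multilevel implementation. One iteration costs

$$\tilde O\Big(S+\sum_s\frac rs\Big(1+S\frac{s^2}{r^2}\Big)\Big)=\tilde O(S+r/h)=\tilde O(S+\varepsilon^{-1}).$$

*Nondecreasing numbers, $\sigma\le1$.* Use the direct implementation with $N(r)$, which never decreases during a run. Since $\sigma=\rho^2$, one iteration costs

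$$\tilde O\Big(\sqrt{r/\varepsilon}\,\big(1+S\min(1,\rho^2/r^2)\big)\Big)=\tilde O\big(\varepsilon^{-1}+S\sqrt{\rho/\varepsilon}\big)=\tilde O(\varepsilon^{-1}+S^{5/4}).$$

*Nondecreasing numbers, $\sigma>1$.* Here we compute the cheap levels before knowing where they will be needed. Consider every power of two $r\in[1,R/4]$, every edge of the grid $r\mathbb Z^2$ in $[-R,R]^2$, and every level $s$ with $h\le s\le r\sqrt\varepsilon$. Estimate all the corresponding second differences, in order of increasing $N(r,s)$. For one pair $(r,s)$ there are $O(R^2/(rs))$ of them, and they cost

$$\tilde O\Big(\frac{\varepsilon^{-2}}{rs}+\varepsilon^{-4}\frac{s^3}{r^3}\Big)=\tilde O(\varepsilon^{-5/2}).$$

Here we used $r\ge1$, $s\ge h=\tilde\Omega(\sqrt\varepsilon)$ and $s/r\le\sqrt\varepsilon$. There are $O(\lambda^2)$ pairs.

Now run the multilevel implementation. Make every remaining call with one number $N=\tilde O(\varepsilon^{-2})$ that is at least as large as all the sample numbers involved. An iteration with $r\ge1$ lacks only the initial points and the levels $s>r\sqrt\varepsilon$, which involve $O(\varepsilon^{-1/2})$ points. An iteration with $r<1$ has $\tilde O(\varepsilon^{-1/2})$ points by (2.3). The total work is $\tilde O(\varepsilon^{-5/2})$. $\square$

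## 3 Lower Bound Analysis

We first construct one valley whose end is hard to find. We then place independent copies on a grid and select one of them through the distribution of $\xi$.

### 3.1 A valley that a tilt can switch off

Write $x=ue+ve'$, where $e=(1,2)/\sqrt5$ and $e'=(-2,1)/\sqrt5$. Let $\delta=2^{-p}$ with $p$ a large integer. Fix a $C^2$ function $H$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le H'\le2$. Define

$$\gamma(u)=\frac1{20p}\sum_I U_I\,|I|\,H\Big(\frac{u-\min I}{|I|}\Big).\tag{3.1}$$

The sum is over the dyadic subintervals of $[1,2]$ of lengths $2^{-1},\dots,2^{-p}$, and the $U_I$ are independent and uniform on $[-1,1]$. Then $\gamma=0$ on $(-\infty,1]$, and

$$|\gamma|\le\tfrac1{10},\qquad|\gamma'|\le\tfrac1{10},\qquad|\gamma''|\le C/\delta.$$

We use three more $C^2$ functions:

- $\beta(t)=\max(1-t^2,0)^3$;
- a fixed function $D$, supported in $[-2,3]$ and nondecreasing on $[-2,-1]$, with $D(u)=2u+3$ on $[-1,2]$;
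- a function $\omega$ on $[0,\infty)$, constant near $0$ and zero on $[9,\infty)$, with $0\le\omega'\le1$, $|\omega''|\le C/\delta$, and $\omega'=1$ on $[\delta/2,8]$.

Set

$$g(x)=\omega(\|x\|)-D(u)\,\beta\Big(\frac{v-\gamma(u)}\delta\Big).\tag{3.2}$$

This function is $C^2$, vanishes for $\|x\|\ge9$, and satisfies

$$|g|\le C,\qquad\|\nabla g\|\le C/\delta,\qquad\|\nabla^2g\|\le C/\delta^2.\tag{3.3}$$

Define the *valley* and its *target* by

$$V=\{x:-2\le u\le3,\ |v-\gamma(u)|\le\delta\},\qquad T=V\cap\{u\ge2\}.$$

Points of $V$ have norm less than $4$. Outside $V$ we have $\|x\|>\delta$ and $\nabla g(x)=\omega'(\|x\|)x/\|x\|$. Put $K=10(1+\max|D'|)$.

**Lemma 4** *For every realization of $\gamma$:*

*(a) $\|\nabla g\|>1/3$ on $V\setminus T$;*

*(b) $\|\nabla g+Ks\|\ge1$ on $V$, for every nonzero $s\in\{-1,0,1\}^2$.*

*Proof* Put $t=(v-\gamma(u))/\delta$ and $e_\gamma=e+\gamma'(u)e'$, so that $\|e_\gamma\|\le1.01$. The derivative of $t$ along $e_\gamma$ is zero. Hence

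$$\nabla g\cdot e_\gamma=\omega'(\|x\|)\frac{u+\gamma'(u)v}{\|x\|}-D'(u)\beta(t),\tag{3.4}$$

where the first term is read as zero at the origin.

For (a), first let $u\le-1$. Then $\gamma'=0$, $|v|\le\delta$ and $D'\ge0$, so (3.4) is at most $-0.9$. Now let $-1\le u\le2$, where $D\ge1$ and $D'=2$. There are four cases.

- If $\beta(t)\ge3/4$, then (3.4) is at most $1.01-1.5<-0.4$.
- If $1/4\le\beta(t)\le3/4$, then $|\beta'(t)|\ge c$, so $|\partial g/\partial v|\ge c/\delta-1\ge1$.
- If $\beta(t)\le1/4$ and $u\ge1$, then $|v|\le0.2$, and (3.4) is at least $(u-0.02)/\sqrt{u^2+0.04}-0.5>0.4$.
- If $\beta(t)\le1/4$ and $|u|\le1$, then $t=v/\delta$ and $|t|\ge1/2$, so $\omega'(\|x\|)=1$. Since $t\beta'(t)\le0$, the radial derivative of $g$ is
$$1-\frac{2\beta(t)u}{\|x\|}-\frac{D(u)\,t\beta'(t)}{\|x\|}\ge\frac12.$$

In each case $\|\nabla g\|>1/3$.

For (b), note that $s_1+2s_2$ is a nonzero integer. Thus $|s\cdot e_\gamma|\ge1/\sqrt5-\sqrt2/10>0.3$. The absolute value of (3.4) is at most $1.01+\max|D'|$. Therefore $|(\nabla g+Ks)\cdot e_\gamma|\ge1.99$. $\square$

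**Lemma 5** *Suppose a procedure evaluates $g$ at no more than $q$ adaptively chosen points, using a seed independent of $\gamma$. The probability that one of these points lies in $T$ is at most $120\,qp^2\delta$.*

*Proof* Fix the seed. For $t\in(1,2)$, obtain $\gamma^t$ from $\gamma$ by independently redrawing the $U_I$ with $I\subset[t,2]$. The pair $(\gamma,\gamma^t)$ is exchangeable, and the two curves agree on $(-\infty,t]$. Let $A$ and $A'$ be the parts of their respective valleys with $u\ge t$.

The two functions (3.2) agree outside $A\cup A'$. The runs on them therefore choose the same points up to and including the first point in $A\cup A'$, if there is one. By exchangeability, this point is as likely to lie in $A'$ as in $A$. Since $T\subset A$,

$$\Pr(\text{the run on }\gamma\text{ meets }T)\le2\Pr(\text{the run on }\gamma\text{ meets }A').\tag{3.5}$$

Condition on the original coefficients. This fixes the points $(u_i,v_i)$ of the run on $\gamma$, and these points do not depend on $t$. A point with $u_i<t$ is not in $A'$. Otherwise put $z=\min(u_i,2)-t$.

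If $z\ge4\delta$, the interval $[t,t+z]$ contains an interval $I$ from (3.1) with $|I|\ge z/4$. Its redrawn coefficient contributes to $\gamma^t(u_i)$ an independent term that is uniform on an interval of length $|I|/(10p)$. The $i$th point thus lies in $A'$ with probability at most $\min(1,80p\delta/z)$. This bound holds trivially if $z<4\delta$.

Average (3.5) over $t\in(1,2)$. The result is at most

$$2q\int_0^1\min(1,80p\delta/z)\,dz\le2q\big(\delta+80p\delta\log(1/\delta)\big)\le120\,qp^2\delta.\qquad\square$$

### 3.2 Hiding the active valley

Fix an even convex $C^2$ function $\phi$ with $\phi=0$ on $[-4,4]$ and $\phi'=1$ on $[5,\infty)$. Let $M$ be a positive integer. For $j\in\{0,\dots,M-1\}^2$, let $g_j$ be independent copies of $g$, with targets $T_j$. We call the open disc of radius $9$ about $20j$ *cell $j$*. For $\theta\in\{0,\dots,M-1\}^2$, define

$$G_\theta(x)=\sum_jg_j(x-20j)+K\sum_{i=1}^2\phi(x_i-20\theta_i).\tag{3.6}$$

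We call the second term the *tilt*.

**Lemma 6** *$\|\nabla G_\theta\|>1/3$ outside $20\theta+T_\theta$.*

*Proof* Put $z=x-20\theta$. Suppose first that $\|z\|_\infty\le5$, so that only $g_\theta$ contributes to the first sum. On its valley the tilt has zero gradient, and Lemma 4(a) applies. Off its valley we have $\delta<\|z\|\le8$. There the derivative in the direction $z/\|z\|$ is $1$ for $g_\theta$ and nonnegative for the tilt.

Suppose now that $\|z\|_\infty>5$. If $x$ lies in no valley, then $\|\nabla G_\theta\|\ge K-1$. If $x$ lies in the valley of cell $j$, then $j\ne\theta$, and the tilt has gradient $Ks$ with $s_i=\operatorname{sign}(j_i-\theta_i)$. Lemma 4(b) applies. $\square$

Next we express a small multiple of the tilt as an expectation whose samples reveal little about $\theta$. Independent noise in the slopes would accumulate over long distances and violate Assumption 3. We put the noise in the coefficients of a hierarchical expansion instead.

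**Lemma 7** *Let $M=2^m$ with $m\ge1$. There are a finite set $\Xi$, laws $P_0,\dots,P_{M-1}$ on $\Xi$, and $C^2$ functions $\Phi(\cdot,\zeta)$ on $\mathbb R$, $\zeta\in\Xi$, such that:*

*(a) $\mathbb E_{P_k}\Phi(t,\zeta)=\phi(t-20k)/(mM)$;*

*(b) $|\Phi(t,\zeta)-\phi(t)/(mM)|$, $|\Phi'(t,\zeta)|$ and $|\Phi''(t,\zeta)|$ are at most an absolute constant;*

*(c) the Kullback–Leibler divergences satisfy $\mathrm{KL}(P_k\|P_{k'})\le4m(k-k')^2/M^2$.*

*Proof* Write $\phi_k(t)=\phi(t-20k)$. For a dyadic interval $I=[a,b]\subset[0,M]$ of length at least $2$, put

$$\psi_I=\tfrac12(\phi_a+\phi_b)-\phi_{(a+b)/2}.$$

Let $\Lambda_I$ be the tent function supported on $I$ with value $1$ at the midpoint. Add one index $*$, with $|*|=M$, $\psi_*=\phi_0-\phi_M$ and $\Lambda_*(k)=k/M$. Repeated midpoint interpolation in the index $k$ gives

$$\phi_k=\phi_0-\sum_I\Lambda_I(k)\psi_I,\qquad k=0,\dots,M.$$

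Under $P_k$, let the $\zeta_I\in\{-1,1\}$ be independent with means $\Lambda_I(k)|I|/(2M)\in[0,1/2]$. Define

$$\Phi(t,\zeta)=\frac{\phi(t)}{mM}-\frac2m\sum_I\zeta_I\frac{\psi_I(t)}{|I|}.$$

Part (a) is immediate.

Each $\psi_I/|I|$ is uniformly bounded together with its first two derivatives. For $I=[a,b]$, the function $\psi_I$ vanishes outside $[20a-5,20b+5]$. At any $t$, at most $2m+1$ indices therefore contribute, which proves (b).

For (c), the means under $P_k$ and $P_{k'}$ differ for at most $2m+1\le3m$ indices, each time by at most $|k-k'|/M$. For two random signs with means $\mu,\mu'\in[0,1/2]$, the divergence is at most the $\chi^2$ divergence $(\mu-\mu')^2/(1-\mu'^2)\le\frac43(\mu-\mu')^2$. Sum over the indices. $\square$

For $\theta\in\{0,\dots,M-1\}^\nu$, let $\xi=(\zeta^1,\dots,\zeta^\nu)$ have law $P_\theta=P_{\theta_1}\times\cdots\times P_{\theta_\nu}$. Pinsker's inequality bounds the total variation distance between the laws of $N$ samples:

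$$\mathrm{TV}(P_\theta^N,P_{\theta'}^N)\le\sqrt{2\nu mN}\;\frac{\|\theta-\theta'\|_\infty}M.\tag{3.7}$$

We now define the hard problems, with $\nu=2$. Let $c_0>0$ be a small absolute constant. Take the largest $m$ for which $\eta=c_0/(mM)\ge3\varepsilon$, where $M=2^m$. Let $\delta$ be the smallest power of two with $\delta^2\ge1/(mM)$. Then

$$3\varepsilon\le\eta<12\varepsilon,\qquad M=\Theta(1/(\varepsilon\lambda)),\qquad\delta=\Theta(\sqrt\varepsilon).$$

Put

$$F(x,\xi)=\eta\sum_jg_j(x-20j)+c_0K\big(\Phi(x_1,\zeta^1)+\Phi(x_2,\zeta^2)\big).\tag{3.8}$$

The function $F$ does not depend on $\theta$. Under $P_\theta$ its expectation is $f=\eta G_\theta$.

Each $F(\cdot,\xi)$ is bounded below. By (3.3) and Lemma 7(b), the quantities $\|\nabla F\|$, $\|\nabla^2F\|$ and $|F-f|$ are at most $Cc_0$. Also $f(0)-\inf f\le C\eta M\le Cc_0$. For small $c_0$, Assumptions 1–3 therefore hold with $\sigma=1$. By Lemma 6, every $\varepsilon$-stationary point lies in $20\theta+T_\theta$.

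### 3.3 Counting the useful evaluations

The next lemma is the only step of the planar lower bounds that uses monotonicity.

**Lemma 8** *Run a nondecreasing method with work at most $W\le\varepsilon^{-3}$ on (3.8), with $\theta$ uniform and independent of the curves. With probability at least $5/6$, it calls at most $C\lambda^7\varepsilon^2W$ distinct points in cell $\theta$.*

*Proof* Fix the curves and the seed. Let $L=1+\lfloor\log_4W\rfloor$. For $0\le l<L$, let $A_l(j)$ be the number of points in cell $j$ whose first call has $4^l\le N_k<4^{l+1}$. Each such point costs at least $4^l$ runs, so on every sample path

$$\sum_jA_l(j)\le W/4^l.\tag{3.9}$$

Since the sample numbers do not decrease, the array $A_l$ is a function of the first $4^{l+1}$ samples. This function is the same for all $\theta$.

Let $b$ be the power of two in $[48L\sqrt m,96L\sqrt m)$, and put $a=12Lb^2W/M^2$. For a given $l$, partition the index set $\{0,\dots,M-1\}^2$ into square blocks of side

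$$w=\max\big(1,\ M/(2^lb)\big).$$

Let $\theta^\circ$ be the lower left element of the block containing $\theta$. Suppose we generate the samples from $P_{\theta^\circ}$ instead of $P_\theta$. If $w=1$, nothing changes. Otherwise, by (3.7), the probability of the event $A_l(\theta)>a$ changes by at most $4\sqrt m/b\le1/(12L)$.

After this replacement, and conditionally on its block, $\theta$ is uniform on $w^2$ cells and independent of $A_l$. By (3.9), the event then has probability at most

$$\frac W{4^l\,a\,w^2}\le\frac{Wb^2}{aM^2}=\frac1{12L}.$$

In the original experiment, therefore, $\Pr(A_l(\theta)>a)\le1/(6L)$. A union bound gives $\sum_lA_l(\theta)\le La$ with probability at least $5/6$. Finally, $La=O(\lambda^7\varepsilon^2W)$. $\square$

**Theorem 2** *Let $n=2$. For the class defined by Assumptions 1–3, uniformly in $\sigma\in[0,\infty]$,*

$$W_{\rm fix}=\tilde\Omega(S\varepsilon^{-1}),\qquad W_{\rm inc}=\tilde\Omega(S^{5/4}+\varepsilon^{-1}),\qquad W_{\rm free}=\tilde\Omega(S+\varepsilon^{-1}).$$

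*Proof* Consider a method with work at most $W$ that succeeds with probability at least $2/3$ on every problem of the class.

*Step 1: some run calls $\tilde\Omega(1/\varepsilon)$ distinct points.* This noise-free bound is known [11, Theorem 3.2 and Remark 1], and it also follows from our construction. Let $G$ be (3.6) with $M=1$, and put $F(x,\xi)=cG(\delta x)$. In this step $\delta$ is the smallest power of two with $c\delta\ge3\varepsilon$. For a small absolute constant $c$, Assumptions 1–3 hold with $\sigma=0$.

By Lemma 6, a successful output $x$ has $\delta x$ in the target. If at most $q$ distinct points are ever called, we count the output as one more evaluation. Lemma 5 then gives $2/3\le120(q+1)p^2\delta$.

*Step 2: for $\sigma\ge1$, some call has $N_k=\tilde\Omega(\varepsilon^{-2})$.* Suppose all sample numbers are at most $N$. Fix the curves in (3.8) and compare $\theta=(0,0)$ with $\theta=(1,0)$. Their sets of $\varepsilon$-stationary points are disjoint, so the two output laws have total variation distance at least $1/3$. By (3.7), $N\ge M^2/(36m)$.

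*Step 3: for $\sigma\ge1$, a nondecreasing method has $W=\tilde\Omega(\varepsilon^{-5/2})$.* We may assume $W\le\varepsilon^{-3}$. Let $q$ be the integer part of the bound in Lemma 8. We form a procedure for Lemma 5 as follows.

The procedure draws $\theta$, the samples, the seed of the method, and all $g_j$ with $j\ne\theta$. It uses the unknown function $g$ as $g_\theta$ and simulates the method on (3.8). This takes one evaluation of $g$ for each distinct point in cell $\theta$, and none for other points. It gives up if more than $q$ evaluations are needed. Otherwise it finishes by evaluating $g$ at the output minus $20\theta$.

By Lemmas 6 and 8, the procedure meets $T$ with probability at least $2/3-1/6$. Lemma 5 gives $1/2\le120(q+1)p^2\delta$. Since $\delta=\Theta(\sqrt\varepsilon)$,

$$W\ge c\,\varepsilon^{-5/2}\lambda^{-9}.$$

*Step 4: smaller noise.* Let $0<\sigma<1$. If $F$ satisfies Assumptions 1–3 with noise level $1$, then $\sigma F(x/\sqrt\sigma,\xi)$ satisfies them with noise level $\sigma$. Accuracy $\varepsilon$ for the new problem corresponds to accuracy $\varepsilon/\sqrt\sigma$ for the old one. When $\sigma/\varepsilon^2$ exceeds a large constant, Steps 2 and 3 thus yield the bounds $\tilde\Omega(S)$ and $\tilde\Omega(S^{5/4})$. Otherwise, including the case $\sigma=0$, we have $S=O(1)$ and these bounds are trivial.

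The work is at least the number of distinct points and at least the largest sample number. For a fixed-number method it is their product. The three assertions follow. $\square$

Comment 1: The hard problems have uniformly bounded noise. The proof also remains valid if each run returns the gradient and Hessian of $F$, because the two functions compared in Lemma 5 agree on the open complement of $A\cup A'$. Neither lighter tails nor derivative information would improve Table 1.

## 4 Higher Dimensions

We now show that the exponent of the possible savings tends to zero as the dimension grows.

Let $\Psi$ be differentiable near the cube $[0,1]^d$, with a 1-Lipschitz gradient on the cube. Let $\operatorname{res}_\Psi(y)$ be the distance from $-\nabla\Psi(y)$ to the normal cone of the cube at $y$. We use the following result of Ou, Paudice and Wang [15, Theorem 1]. For fixed $d\ge6$, a randomized algorithm that finds $y$ with $\operatorname{res}_\Psi(y)\le\varepsilon$, with probability at least $2/3$ for every such $\Psi$, needs

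$$\tilde\Omega\big(\varepsilon^{-2d/(d+4)}\big)\tag{4.1}$$

exact value-and-gradient queries in the worst case.

We first convert $\Psi$ into a bounded $C^2$ function on $\mathbb R^d$. Put $R_0=\sqrt d+5$.

**Lemma 9** *To each such $\Psi$ one can assign a $C^2$ function $Q:\mathbb R^d\to(-\infty,0]$, with $|Q|,\|\nabla Q\|,\|\nabla^2Q\|\le C$, such that:*

*(a) any value of $Q$ can be computed from $O(\lambda)$ queries to $\Psi$;*

*(b) $\nabla Q(x)\cdot x\ge0$ when $\|x\|\ge R_0$;*

*(c) given $x$ with $\|x\|\le R_0$, $O(\lambda)$ queries produce $y$ with $\operatorname{res}_\Psi(y)\le\|\nabla Q(x)\|+C\varepsilon$.*

*Proof* The function $\Psi_x(y)=\Psi(y)+\|y-x\|^2$ is 1-strongly convex on the cube. Let $\pi(x)$ be its minimizer there and $\mu(x)$ its minimum. Then $\pi$ is 2-Lipschitz and $\nabla\mu(x)=2(x-\pi(x))$.

The projected gradient map $y\mapsto y^+$ for $\Psi_x$ with step $1/3$ is a contraction with factor $2/3$. It satisfies $\operatorname{res}_{\Psi_x}(y^+)\le6\|y^+-y\|$. A fixed number $O(\lambda)$ of steps from $0$ therefore gives a point $\hat y(x)$ with $\operatorname{res}_{\Psi_x}(\hat y(x))\le\varepsilon$. By strong convexity, $\|\hat y(x)-\pi(x)\|\le\varepsilon$, and $\hat\mu(x)=\Psi_x(\hat y(x))$ is within $\varepsilon^2$ of $\mu(x)$.

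Let $\mathcal B$ be the centered tensor-product cubic B-spline, and put

$$\tilde\mu(x)=\sum_{k\in\mathbb Z^d}\hat\mu(\varepsilon k)\,\mathcal B(x/\varepsilon-k).$$

This function is $C^2$ and involves $O(1)$ coefficients near each point. The spline formula reproduces affine functions. If we subtract the tangent affine function of $\mu$ at $x$, the coefficients that matter near $x$ become $O(\varepsilon^2)$. Hence $\|\nabla\tilde\mu-\nabla\mu\|\le C\varepsilon$ and $\|\nabla^2\tilde\mu\|\le C$.

Choose a nonincreasing $C^2$ function $\chi_0$ that equals $1$ on $[0,R_0]$ and $0$ on $[R_0+1,\infty)$. Set

$$Q(x)=\chi_0(\|x\|)\big(\tilde\mu(x)-\tilde\mu(0)-C_1\big).$$

Since $\|\nabla\mu(x)\|\le2(\|x\|+\sqrt d)$, we can choose $C_1$, depending only on $d$, so that the second factor is negative for $\|x\|\le R_0+1$. The bounds on $Q$ and part (a) follow.

For $\|x\|\ge R_0$, the radial derivative of $\tilde\mu$ is at least $10-C\varepsilon>0$, which gives (b). For (c), note that $\nabla Q=\nabla\tilde\mu$ on the ball of radius $R_0$, and

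$$\operatorname{res}_\Psi(\hat y(x))\le\varepsilon+2\|\hat y(x)-x\|\le3\varepsilon+\|\nabla\mu(x)\|.\qquad\square$$

**Theorem 3** *Fix $n$, and consider the class defined by Assumptions 1–3 with $\sigma\ge1$. Then $W_{\rm fix}=\tilde O(\varepsilon^{-4})$ and $W_{\rm free}=\tilde O(\varepsilon^{-3})$. If $n\ge12$, then*

$$W_{\rm inc}=\tilde\Omega\big(\varepsilon^{-4+32/n}\big).$$

*Proof* The upper bounds are familiar rates, which we verify on a single sample path.

*Fixed numbers.* Put $\kappa=\varepsilon/\sqrt n$ and $\tau=\kappa^2/6$, and start at $x_0=0$. At $x_k$, estimate $f(x_k+z)-f(x_k)$ with tolerance $\tau$ for the $2n$ coordinate steps $z$ of length $\kappa$. Take a step whose estimate is at most $-2\tau$ if there is one, and otherwise stop. Allow at most $\lfloor1/\tau\rfloor+1$ iterations. The reachable points form a fixed set of size $\varepsilon^{-O(1)}$, so Section 2.1 applies.

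When the estimates are accurate, each step reduces $f$ by at least $\tau$, so the stopping test is reached. At that point $\kappa|\partial_if|\le3\tau+\kappa^2/2=\kappa^2$ for all $i$, and hence $\|\nabla f\|\le\varepsilon$. The variable $Z(x)=F(x+z,\xi)-F(x,\xi)$ is bounded by $\kappa$. Thus $N=\tilde O(\varepsilon^{-2})$ suffices, and the work is $\tilde O(\varepsilon^{-4})$.

*Free numbers.* Use the same iteration with nested variance reduction, as in [19]. Let $2^{j_0}$ be the power of two in $[1/\varepsilon,2/\varepsilon)$, and give every estimator the tolerance $\tau/(j_0+1)$. If $2^{j_0}$ divides $k$, estimate $\mathbb EZ(x_k)$ directly. Otherwise let $2^j$ be the largest power of two dividing $k$. Add an estimate of $\mathbb E[Z(x_k)-Z(x_{k-2^j})]$ to the estimate from iteration $k-2^j$, with the points treated as fixed in these expectations. The accumulated error is at most $\tau$.

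The last difference is bounded by $2^j\kappa^2$, so it needs $\tilde O(4^j)$ replications. It occurs in $O(\varepsilon^{-2}2^{-j})$ iterations. There are $O(1/\varepsilon)$ direct estimates. The total work is $\tilde O(\varepsilon^{-3})$.

*Nondecreasing numbers.* Let $d=\lfloor n/2\rfloor$ and $\nu=n-d$, and write points as $(x,t)\in\mathbb R^d\times\mathbb R^\nu$. Choose $m,M,\eta$ as in Section 3.2, with $c_0$ small in terms of $n$. Let $\chi$ be an even $C^2$ function, nonincreasing on $[0,\infty)$, that equals $1$ on $[-5,5]$ and $0$ outside $(-6,6)$. For $\theta\in\{0,\dots,M-1\}^\nu$ and $\xi\sim P_\theta$, define

$$F^\circ=\eta\,\phi(\|x\|)+c_0\sum_{i=1}^\nu\Phi(t_i,\zeta^i),\qquad F_\theta=F^\circ+c_0\,Q(x)\prod_{i=1}^\nu\chi(t_i-20\theta_i).$$

By Lemmas 7 and 9, both problems satisfy Assumptions 1–3.

Let $(x,t)$ be $\varepsilon$-stationary for $f=\mathbb EF_\theta$. If $|t_i-20\theta_i|>5$, then $Q\le0$ gives $|\partial f/\partial t_i|\ge\eta>\varepsilon$, which is impossible. The product of cutoffs thus equals $1$. If $\|x\|>R_0$, Lemma 9(b) gives a radial derivative in $x$ of at least $\eta$, which is again impossible. Hence $\|x\|\le R_0$ and $c_0\|\nabla Q(x)\|\le\varepsilon+\eta$. By Lemma 9(c), $x$ yields a point with $\operatorname{res}_\Psi\le C\varepsilon$.

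Take a successful nondecreasing method with work at most $W$, where we may assume $W\le\varepsilon^{-4}$. Let $w$ be the smallest power of two with $w^\nu\ge12W$. Since $\nu\ge6$, we have $w\le M$ for small $\varepsilon$. Put

$$N_*=\Big\lfloor\frac{M^2}{288\,\nu m\,w^2}\Big\rfloor=\tilde\Omega\big(\varepsilon^{-2+8/\nu}\big).$$

Call the set $\{(x,t):\|t-20j\|_\infty<6\}$ *region $j$*. Choose $\theta$ uniformly and run the method on $F^\circ$. The calls with $N_k\le N_*$ depend only on the seed and the first $N_*$ samples, and they meet at most $W$ regions.

Apply the replacement argument of Lemma 8, with blocks of side $w$. By (3.7), one of these calls lies in region $\theta$ with probability at most $1/12+W/w^\nu\le1/6$. The runs on $F^\circ$ and $F_\theta$ make the same calls up to and including the first call in region $\theta$. With probability at least $5/6$, therefore, every call of the run on $F_\theta$ in that region has $N_k>N_*$. On this event, at most $W/N_*$ distinct points are called there.

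Given query access to $\Psi$, we can draw $\theta$ and the samples ourselves and simulate this run. We give up if more than $W/N_*$ values of $Q$ are needed. The simulation uses $O(\lambda(1+W/N_*))$ queries and finds a point with residual at most $C\varepsilon$ with probability at least $1/2$. Running it twice and keeping the smaller residual raises this probability to $3/4$. By (4.1),

$$W=\tilde\Omega\big(N_*\,\varepsilon^{-2d/(d+4)}\big)=\tilde\Omega\big(\varepsilon^{-4+8/\nu+8/(d+4)}\big).$$

Both $\nu$ and $d+4$ are at least $n/2$, which completes the proof. $\square$

## 5 Conclusions

Under Assumptions 1–3 in two variables, the best nondecreasing scheme improves on the best fixed-number method by the factor $\min(S,\varepsilon^{-1}S^{-1/4})$, up to logarithms. The factor is largest at $\sigma=\varepsilon^{6/5}$, where it equals $\varepsilon^{-4/5}$. At or below this noise level, monotonicity costs at most logarithmic factors.

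At a fixed positive noise level, increasing the sample number saves a factor $\varepsilon^{-1/2}$, and no other sample-size test or optimizer can improve this exponent while $N_k$ remains nondecreasing. Allowing $N_k$ to decrease saves a second factor $\varepsilon^{-1/2}$. For $\sigma\ge1$, Theorem 3 shows that the exponent of the first saving tends to zero as $n$ grows, while the exponent of the second is at least $1-32/n$.

These are worst-case statements at a prescribed accuracy, and they are consistent with the savings observed in [6] on particular problems. Our upper bounds use known problem constants, and we do not claim that the Bayesian rule of [6] attains them. We have not determined the logarithmic factors or the exact exponent of $W_{\rm inc}$ for any $n\ge3$.
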